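# When Fairness Cannot Backfire: The Exact Boundary of Leveling-Down in Fair Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parity constraints are meant to help the groups that a classifier treats worst, yet they can lower the outcome of every group. For two groups, Yang, Chang and Chen (2026) showed that Bayes-optimal classifiers never level down in this way when they see the sensitive attribute. They also gave a sufficient condition under which attribute-blind classifiers do. We find the exact boundary, for any number of possibly overlapping groups, under demographic parity, equal opportunity and predictive equality. Leveling down is impossible for every outcome model if and only if the groups' input distributions generate a *series-parallel* set. In all other cases, an explicit masking index equals the worst-case loss that all groups suffer together. Even attribute-aware classifiers can level down: with $d$ independent protected attributes, the worst-case common loss is exactly $1-(1-1/d)^{d-1}$. For a fixed two-group distribution, we replace the earlier sufficient condition by a necessary and sufficient one. We use it to prove that highly selective decisions level down in Gaussian models that the earlier condition never covers.

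## 1. Introduction

A lender or employer who must equalize approval rates across groups can do so at a high common rate or at a low one. The constraint does not say which. If the cheapest way to comply lowers every group's rate, the intervention has failed the people it was meant to serve. We call this outcome *leveling down*.

Yang, Chang and Chen (2026), henceforth YCC, study it for Bayes-optimal classifiers and two groups. Their main result has two parts. In the *attribute-aware* regime, the disadvantaged group never loses and the advantaged group never gains (their Theorem 1). In the *attribute-blind* regime, both groups weakly lose, or both weakly gain, under a separation condition (their Theorem 3). Three questions remain. *What exactly must the inputs reveal for leveling down to be impossible? How large can the loss be otherwise? Which distributions level down without separation?*

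**We obtain three main findings.**

**First**, we answer the first two questions completely, in both regimes and for any finite family of groups. The worst-case common loss equals a masking index computed from the groups' input distributions (Theorem 1). The index vanishes exactly for series-parallel families, and these families enjoy the full guarantee that YCC prove for two observed groups (Theorem 2). This classification is our main result.

**Second**, the boundary is not the line between the two regimes. With several protected attributes and all their intersections populated, an aware classifier can level down unless there are just two attributes, both binary and evenly split. For independent attributes we find the sharp worst-case loss, which increases to $1-1/e$ with their number (Theorem 3).

**Third**, for two groups we give a necessary and sufficient condition for the conclusion of YCC's Theorem 3. Their separation condition covers only problems in which the exactly fair classifier rejects everyone or accepts everyone (Theorem 4). In Gaussian models where separation fails at every cost, we prove that sufficiently selective decisions level down at every binding tolerance (Theorem 5).

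Section 2 discusses earlier work and Section 3 sets up the model. Section 4 gives the general results. Sections 5 and 6 treat the aware and blind regimes. All proofs are in the Appendix.

## 2. Related Work

Our starting point is the threshold form of *Bayes-optimal fair classifiers* (Menon and Williamson 2018, Zeng et al. 2024, Yang et al. 2025). Lemma 1 is a version of this known result.

A second literature asks whom fairness constraints help. Mittelstadt et al. (2023) document leveling down, and Maheshwari et al. (2023) observe it for intersectional groups. Liu et al. (2018) study delayed harm. Hu and Chen (2020) show that tightening a constraint on support vector machines can hurt both groups. Lipton et al. (2018) and Divol and Gaucher (2026) show that blind fair rules can reorder candidates within a group.

The closest works are YCC and Ben-Porat et al. (2021). The latter prove the aware guarantee at exact parity, including its individual-level form (their Lemma 5). From YCC we take the framework, the ordering of candidates by the ratio $\zeta$, and the idea that masked candidates cause the harm. Neither paper characterizes the inputs for which the guarantee holds or finds the worst-case loss when it fails.

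Our classification has the same shape as Milchtaich's (2006) theorem that Braess's paradox is impossible exactly in series-parallel networks. Its proof uses Gurvich's (1977) characterization of read-once Boolean functions. The upper bound in Theorem 3(ii) uses the sharp form of Feige's (2004) inequality, proved in the preprints of Fu et al. (2026) and Nie and Wei (2026). No other result depends on those preprints.

## 3. Preliminaries

### 3.1. Classification

A candidate has features $X$, a sensitive attribute $S$ in a finite set, and a label $Y\in\{0,1\}$. The input is $V=(X,S)$ in the aware regime and $V=X$ in the blind regime. A classifier is a measurable function $f$ that accepts input $v$ with probability $f(v)\in[0,1]$. Relations between functions or sets are understood up to null sets.

Fix a cost $c\in(0,1)$. Put $\eta(v)=P(Y=1\mid V=v)$ and $u=\eta-c$. Charging $c$ for a false positive and $1-c$ for a false negative gives the risk
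$$R(f)=(1-c)P(Y=1)-\mathbb E[uf].$$
We assume $P(u=0)=0$, so the unconstrained optimum $f^*=\mathbf 1[u>0]$ is unique.

### 3.2. Fairness-Aware Classification

The protected groups $G_1,\dots,G_K$ are sets of values of $S$. They cover the population and may overlap. Let $y^\star=\{0,1\}$ for demographic parity (DP), $y^\star=\{1\}$ for equal opportunity (EO), and $y^\star=\{0\}$ for predictive equality (PE).

Let $P_s$ be the law of $V$ given $\{S\in G_s,\ Y\in y^\star\}$, an event assumed to have positive probability. Let $w_s$ be its density with respect to the law of $V$. The *notion-target rate* (NTR) and the disparity are
$$\mathrm{Rate}_s(f)=\int f\,dP_s,\qquad \mathrm{DM}(f)=\max_s\mathrm{Rate}_s(f)-\min_s\mathrm{Rate}_s(f).$$
For a tolerance $\delta\ge0$, let $f_\delta$ be any minimizer of $R$ subject to $\mathrm{DM}\le\delta$. Two disjoint groups give YCC's problem.

A *contrast* is a function $\nu=\sum_s\lambda_sw_s$ with $\sum_s\lambda_s=0$.

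**Lemma 1 (Bayes-Optimal Fair Classifiers).** *A minimizer $f_\delta$ exists. For each minimizer there is a contrast $\nu=\sum_s\lambda_sw_s$ such that $f_\delta=1$ on $\{u>\nu\}$ and $f_\delta=0$ on $\{u<\nu\}$. Groups with $\lambda_s>0$ have the highest NTR under $f_\delta$, and groups with $\lambda_s<0$ have the lowest. In particular,*
$$f_\delta\ge f^*\ \text{ on }\{\nu\le0\},\qquad f_\delta\le f^*\ \text{ on }\{\nu\ge0\}.\tag{1}$$

We next separate what the inputs reveal about groups from what they reveal about labels.

**Definition 1 (Input Law and Outcome Model).** The *input law* $Q$ is the law of $(X,S)$ given $Y\in y^\star$. An *outcome model* for $Q$ is any law of $(X,S,Y)$ that has this input law and satisfies $P(u=0)=0$.

Under DP, for example, the population is fixed and the conditional law of the label varies. In either regime, $Q$ determines $P_1,\dots,P_K$ and their convex hull $\mathcal P$.

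## 4. Fair ML Impacts in Either Regime

### 4.1. Impact on Different Groups

By (1), fairness withdraws acceptances only where a contrast is positive. We measure how much of every group such a region can contain.

**Definition 2 (Masking Index).**
$$M=\sup_{\nu\text{ a contrast}}\ \min_s P_s(\nu>0).$$

The index depends only on $P_1,\dots,P_K$, and not on the measure used to define their densities.

**Theorem 1 (Worst-Case Leveling Down).** *Fix a notion, a regime, an input law and a cost.*

*(i) For every outcome model and every $f_\delta$,*
$$\min_s\big[\mathrm{Rate}_s(f^*)-\mathrm{Rate}_s(f_\delta)\big]\le M.$$

*(ii) For every contrast $\nu$ there is an outcome model in which $f^*=\mathbf 1[\nu>0]$ and $f_\delta\le f^*$ at every tolerance. In this model $f_0=0$, and every NTR of $f_\delta$ tends to $0$ as $\delta\to0$.*

*Thus $M$ is the supremum of the loss that all groups can suffer together. It is also the supremum of the gain that they can enjoy together.*

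It remains to determine when $M=0$.

**Definition 3 (Series-Parallel Sets).** A set of distributions is *series-parallel* if it is built from singletons by finitely many of the following operations. Each is applied to two sets $\mathcal P_1,\mathcal P_2$ concentrated on disjoint measurable parts of the input space.

- *Parallel composition* forms $\mathrm{conv}(\mathcal P_1\cup\mathcal P_2)$.
- *Series composition* forms $\{\theta p_1+(1-\theta)p_2:p_1\in\mathcal P_1,\ p_2\in\mathcal P_2\}$ for a fixed $\theta\in(0,1)$.

In a parallel composition, the input reveals which of two subfamilies a candidate comes from. In a series composition, a visible coin decides which of two records is shown, and the coin has the same bias in all groups.

**Theorem 2 (Exact Boundary of Leveling Down).** *Fix a notion, a regime, an input law and a cost. The following are equivalent.*

*(a) $\mathcal P$ is series-parallel.*

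*(b) For every outcome model and every $f_\delta$, some group $s$ with the lowest fair NTR has $f_\delta\ge f^*$ $P_s$-almost surely, and some group $s'$ with the highest fair NTR has $f_\delta\le f^*$ $P_{s'}$-almost surely.*

*(c) There is no outcome model and tolerance at which an optimal fair classifier strictly lowers every group's NTR.*

*(d) $M=0$.*

Statement (b) implies that every fair NTR lies in the interval
$$\big[\min_s\mathrm{Rate}_s(f^*),\ \max_s\mathrm{Rate}_s(f^*)\big].\tag{2}$$
Two observed disjoint groups form a single parallel composition, and (2) is then YCC's Theorem 1.

Theorems 1 and 2 leave no intermediate case. Either (2) holds for all outcome models, or some outcome model makes every group weakly lose at all tolerances and strictly lose at all small ones.

### 4.2. Redistribution Mechanism: The Role of Partial Disclosure

For two groups,
$$M=\max\{P_1(w_2>w_1),\ P_2(w_1>w_2)\}.$$
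The guarantee therefore holds exactly when each input either identifies the group or says nothing about it.

More groups allow richer safe inputs. A form may record ethnicity in detail, by broad category, or not at all. This is series-parallel provided that neither the decision to withhold nor the other features say anything about what was withheld.

Safety cannot be checked two groups at a time. Take $K\ge3$ disjoint groups, and let $P_s$ be uniform on $\{1,\dots,K\}\setminus\{s\}$. Every pair has index zero. For the whole family, however, the contrasts are all the zero-sum vectors, and such a vector can be positive in $K-1$ places. Hence $M=(K-2)/(K-1)$, which tends to one.

## 5. Fair ML Impacts in the Attribute-Aware Regime

Regulation often protects several attributes at once. Let $S=(S_1,\dots,S_d)$, where each attribute takes at least two values, and let the groups be the events $\{S_i=a\}$. At $\delta=0$ our constraint is the same as parity for each attribute separately, because each attribute's rates average to the overall rate.

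**Theorem 3 (NTR Redistribution with Several Attributes).** *In the aware regime, the following hold for DP, EO and PE.*

*(i) Suppose every combination of values has positive $Q$-probability. Then $M=0$ if and only if either $d=1$, or $d=2$ and each attribute takes two values with probability $1/2$ each.*

*(ii) For $d\ge2$, the supremum of $M$ over input laws with independent attributes is*
$$1-\left(1-\frac1d\right)^{d-1}.$$

*(iii) Without independence, the supremum is $1$, even for two binary attributes.*

With two independent attributes, every protected group can thus lose nearly 50 percentage points, although the classifier sees all memberships. Overlap plays the part of masking. A candidate who is favored on one attribute can be penalized more heavily on another.

## 6. Fair ML Impacts in the Attribute-Blind Regime

### 6.1. Impact on Different Groups

Accurate proxies restore (2) approximately, whatever the number of groups.

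**Proposition 1 (Accurate Proxies).** *Suppose a possibly randomized guess $\hat s(X)$ satisfies $P_s(\hat s\ne s)\le\varepsilon\le1/2$ for every $s$. Then every fair NTR lies within $2\varepsilon$ of the interval (2). The factor $2$ cannot be reduced.*

We now fix a single distribution with two groups, an advantaged group $h$ and a disadvantaged group $l$. Put
$$\Delta=\mathrm{Rate}_h(f^*)-\mathrm{Rate}_l(f^*)>0,\qquad \nu=w_h-w_l,\qquad \zeta=u/\nu.$$
Like YCC, we assume that $\nu\ne0$ almost surely and that decision boundaries are null, meaning that $\zeta$ has no atoms.

Let $A_{\min},A_{\max}$ be the essential extrema of $\zeta$ on $\{\nu>0\}$, and let $B_{\min},B_{\max}$ be those on $\{\nu<0\}$. YCC show that both NTRs weakly fall if $A_{\max}\le B_{\min}$, and weakly rise if $B_{\max}<A_{\min}$. Neither condition changes if $\nu$ is replaced by $-\nu$.

For $t\ge0$, define the deleted mass, the included mass and the reduction in the gap:
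$$D_s(t)=P_s(\nu>0,\ 0<\zeta\le t),\qquad I_s(t)=P_s(\nu<0,\ 0<\zeta\le t),$$
$$\Gamma(t)=\mathbb E\big[|\nu|\,\mathbf 1[0<\zeta\le t]\big].$$

**Theorem 4 (Exact NTR Redistribution Without $S$).** *Fix DP, EO or PE. For $\delta\in[0,\Delta]$, the number $t_\delta=\min\{t\ge0:\Gamma(t)=\Delta-\delta\}$ exists, $f_\delta$ is unique, and*
$$\mathrm{Rate}_s(f_\delta)-\mathrm{Rate}_s(f^*)=I_s(t_\delta)-D_s(t_\delta).\tag{3}$$

*(i) Both NTRs weakly fall at every tolerance if and only if $I_l\le D_l$ on $[0,t_0]$.*

*(ii) Both NTRs weakly rise at every tolerance if and only if $D_h\le I_h$ on $[0,t_0]$.*

*(iii) $A_{\max}\le B_{\min}$ if and only if $f_0=0$, and $B_{\max}\le A_{\min}$ if and only if $f_0=1$.*

If $f_0=0$, then $I_l(t_0)=0$. If $f_0=1$, then $D_h(t_0)=0$. So Theorem 4 contains YCC's Theorem 3 as the case in which exact parity makes the classifier constant.

### 6.2. Redistribution Mechanism: The Role of Selectivity

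Theorem 4 follows by elementary accounting from the threshold form. Its value is that the criterion can be verified far from the constant case.

**Theorem 5 (Selective Decisions Level Down).** *Consider DP with two disjoint groups. Let $X\sim\mathcal N(\xi_s,\Sigma)$ in group $s$, with $\Sigma$ nonsingular, and let $\eta(x)=1/(1+e^{-\beta\cdot x-\beta_0})$. Assume that $\beta\cdot(\xi_h-\xi_l)>0$ and that $\beta$ is not parallel to $\Sigma^{-1}(\xi_h-\xi_l)$.*

*Then both separation conditions fail for every $c\in(0,1)$. Nevertheless, for all $c$ close enough to $1$, both NTRs strictly fall at every $\delta\in[0,\Delta)$. For all $c$ close enough to $0$, both strictly rise at every such $\delta$.*

Near a high cutoff, almost all candidates look advantaged, including those who are not. The correction therefore removes many more members of the disadvantaged group than it admits.

## 7. Conclusion

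A parity constraint is safe for every outcome model exactly when the groups' input distributions generate a series-parallel set. Access to the sensitive attribute is not necessary for this, and for overlapping groups it is not sufficient. Outside this class, the masking index gives the exact worst-case common loss. Our criterion for a single fixed distribution is limited to two groups, and we have not treated equalized odds or group precision.

## Appendix. Proofs

### A.1. Proof of Lemma 1

The classifiers form a weak-* compact subset of $L^\infty$, on which the risk and the rates are continuous. Constant classifiers are feasible, so a minimizer exists.

Define the proper convex function
$$\Phi(r)=\inf\{-\mathbb E[uf]:\mathrm{Rate}_s(f)=r_s\text{ for all }s\}.$$
Its domain is symmetric about $(\frac12,\dots,\frac12)$, so this point is in the relative interior of the domain. The point also lies in the polyhedron $\mathcal C=\{r:r_s-r_{s'}\le\delta\text{ for all }s,s'\}$.

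When a polyhedron meets the relative interior of the domain of a proper convex function, each minimizer over the polyhedron has a subgradient whose negative is normal to the polyhedron (Rockafellar 1970, Theorem 27.4). At the rate vector $r$ of $f_\delta$, we thus obtain a normal vector $\lambda$ to $\mathcal C$ with $-\lambda\in\partial\Phi(r)$.

The subgradient inequality says that $f_\delta$ maximizes $\mathbb E[(u-\sum_s\lambda_sw_s)f]$ over all classifiers. This gives the threshold form, and (1) follows because $u\ne0$.

Finally, $\lambda$ is a nonnegative combination of vectors $e_s-e_{s'}$ with $r_s-r_{s'}=\delta$. In each such pair, $r_s$ is a largest rate and $r_{s'}$ a smallest. This gives the claims about $\lambda$. ∎

In A.2–A.4 we identify distributions with their densities, and take densities and integrals with respect to the law of $V$ under $Q$. The densities $w_s=Q(S\in G_s\mid V)/Q(S\in G_s)$ are bounded. The function $m=\max_sw_s$ is positive because the groups cover the population.

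### A.2. Proof of Theorem 1

**(i)** By (1), group $s$ loses at most $P_s(\nu>0)$ and gains at most $P_s(-\nu>0)$. Both $\nu$ and $-\nu$ are contrasts, so $M$ bounds the common loss and the common gain.

**(ii)** We first show that any bounded, nowhere zero function $g(V)$ can serve as the objective. For small $\epsilon>0$, let $P(Y=1\mid X,S)=\eta(V)\in(0,1)$, with the following choices.

| Notion | $\eta$ | Law of $(X,S)$ is proportional to |
|---|---|---|
| DP | $c+\epsilon g$ | $Q$ |
| EO | $c/(1-\epsilon g)$ | $Q/\eta$ |
| PE | $(c+\epsilon g)/(1+\epsilon g)$ | $Q/(1-\eta)$ |

In each row the input law is $Q$, the function $u$ has the sign of $g$, and $\mathbb E[uf]$ is a fixed positive multiple of $\int fg$.

After positive rescaling, the given contrast is $\nu=p-q$ with $p,q\in\mathcal P$. Hence $\int f\nu\le\mathrm{DM}(f)$ for every classifier $f$. Take $g=\nu$ on $\{\nu>0\}$ and $g=-2m$ elsewhere. Then $f^*=\mathbf 1[\nu>0]$.

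Let $f$ be optimal at tolerance $\delta$, and suppose that $\gamma=\int f(1-f^*)m>0$. Passing from $f$ to $ff^*$ lowers each rate by an amount in $[0,\gamma]$. Therefore
$$\int ff^*\nu\le\mathrm{DM}(ff^*)\le\delta+\gamma.$$
So $\tilde f=\frac{\delta}{\delta+\gamma}ff^*$ is feasible, and
$$\int\tilde fg\ \ge\ \int ff^*\nu-\gamma\ >\ \int ff^*\nu-2\gamma\ =\ \int fg.$$
This contradicts optimality. Hence $\gamma=0$ and $f\le f^*$.

Since also $\int f\nu\le\delta$, for every $\tau>0$ we have
$$\mathrm{Rate}_s(f)\le P_s(0<\nu\le\tau)+\|m\|_\infty\,\delta/\tau.$$
This gives $f_0=0$ and the stated limit. Replacing $g$ by $-g$ and $f$ by $1-f$ turns these losses into gains. ∎

### A.3. Proof of Theorem 2

Clearly (b) implies (c), and Theorem 1(ii) shows that (c) implies (d).

**(a) implies (b).** We prove the following claim by induction on Definition 3.

*For all $p,q\in\mathcal P$ there are $v,q'\in\mathcal P$ and $\epsilon\in(0,1]$ such that $q=\epsilon v+(1-\epsilon)q'$ and $v=0$ on $\{p>q\}$.*

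By convexity, $\epsilon$ may always be decreased. The claim is trivial for a singleton. For a series composition, apply it to both components with a common $\epsilon$ and take $v=\theta v_1+(1-\theta)v_2$.

For a parallel composition, write $p=ap_1+(1-a)p_2$ and $q=bq_1+(1-b)q_2$. After exchanging the components if needed, $b\ge a$ and $b>0$. Let $v$ be given by the claim for $p_1,q_1$. It vanishes outside the first part of the input space. Inside that part, $p>q$ implies $p_1>q_1$, so $v=0$ on $\{p>q\}$. It appears in $q$ with weight $b\epsilon>0$. The claim follows.

Now take $\lambda$ and $\nu$ from Lemma 1. If $\lambda=0$, then $f_\delta=f^*$ and (b) holds. Otherwise $\nu$ is a positive multiple of $p-q$, where $p$ is a mixture of highest-rate groups and $q$ is a mixture of lowest-rate groups.

Thus $q$ minimizes $\int f_\delta\,\tilde q$ over $\tilde q\in\mathcal P$, and so does the $v$ of the claim. Write $v$ as a mixture of the $w_s$, and choose a group $s$ with positive weight. It has the lowest fair NTR, and $w_s=0$ on $\{\nu>0\}$. By (1), $f_\delta\ge f^*$ $P_s$-almost surely. Exchanging $p$ and $q$ gives the group $s'$.

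**(d) implies (a).** Let $H_s=\{w_s>0\}$. Call $s$ *minimal* if no $H_{s'}$ is a proper subset of $H_s$. Every support contains a minimal one, so $M=0$ gives the following property:
$$\text{each contrast is nonpositive on }H_s\text{ for some minimal }s.\tag{4}$$

*Step 1: every minimal group has $w_s=m\mathbf 1_{H_s}$.*

Let $p\in\mathcal P$ be positive everywhere. Applying (4) to $p-w_s$ gives a group $s'$ with
$$H_{s'}\subseteq\{p\le w_s\}\subseteq H_s.$$
By minimality these sets coincide, so $p\le w_s$ on $H_s$. Every group density is a pointwise limit of such $p$: mix it with a vanishing share of the average of all group densities. Hence $m=w_s$ on $H_s$.

*Step 2: reduction to a finite set system.*

The minimal supports cut their union into finitely many non-null cells $\Omega_j$, $j\in J$. Each minimal support corresponds to a set $E\subseteq J$, and by Step 1 its density is
$$v_E=m\sum_{j\in E}\mathbf 1_{\Omega_j}.$$
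These sets form a family $\mathcal E$ with union $J$, in which no member contains another. A *transversal* is a subset of $J$ that meets every member of $\mathcal E$.

In any such family, each $j$ belongs to a minimal transversal. Indeed, if $j\in E$, then $(J\setminus E)\cup\{j\}$ is a transversal, and every transversal inside it contains $j$.

Fix a minimal transversal $T$. By minimality, for each $j\in T$ there is $E_j\in\mathcal E$ with $E_j\cap T=\{j\}$. Fix $p\in\mathcal P$, and let $a_j$ and $b_j$ be the essential supremum and infimum of $p/m$ on $\Omega_j$. For real numbers $\theta_j$ with $\sum_{j\in T}\theta_j=1$, the function
$$\nu=p-\sum_{j\in T}\theta_jv_{E_j}$$
is a contrast. It equals $p-\theta_jm$ on $\Omega_j$ for each $j\in T$.

If $\sum_{j\in T}a_j>1$, we can choose all $\theta_j<a_j$. Then $\nu$ is positive on a non-null part of each $\Omega_j$ with $j\in T$. Every minimal support contains one of these cells, which contradicts (4). If $\sum_{j\in T}b_j<1$, we choose all $\theta_j>b_j$ and reach the same contradiction with $-\nu$.

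Thus $1\le\sum_Tb_j\le\sum_Ta_j\le1$, so $a_j=b_j$ for $j\in T$. Since the minimal transversals cover $J$, the ratio $p/m$ equals a constant $z_j\ge0$ on every cell, and
$$\sum_{j\in T}z_j=1\quad\text{for every minimal transversal }T.\tag{5}$$
Taking $p=v_E$ shows that $|E\cap T|=1$ for every $E\in\mathcal E$ and every minimal transversal $T$.

*Step 3: decomposition.*

We use the theorem of Gurvich (1977), reproved by Karchmer et al. (1993): a nonconstant monotone Boolean function has an AND/OR formula in which no variable is repeated if and only if each of its minterms meets each of its maxterms in exactly one variable.

The function $\bigvee_{E\in\mathcal E}\bigwedge_{j\in E}x_j$ has the members of $\mathcal E$ as minterms and the minimal transversals as maxterms. So it has such a formula. Hence either $|J|=1$, or $J$ splits into nonempty sets $J_1,J_2$ carrying families $\mathcal E_1,\mathcal E_2$ of the same kind, in one of two ways.

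- **OR:** $\mathcal E=\mathcal E_1\cup\mathcal E_2$. Its minimal transversals are the unions $T_1\cup T_2$ of minimal transversals of the two families.
- **AND:** $\mathcal E=\{E_1\cup E_2:E_i\in\mathcal E_i\}$. Its minimal transversals are those of $\mathcal E_1$ together with those of $\mathcal E_2$.

We prove two facts by induction on this decomposition. Both are trivial when $|J|=1$.

*Fact 1. Every $z\ge0$ satisfying (5) is a mixture of the indicator vectors of members of $\mathcal E$.*

In the AND case, both restrictions of $z$ satisfy (5), and we take the product of the two mixtures. In the OR case, (5) forces $\sum_{T_1}z_j$ to equal one constant $\theta\in[0,1]$ for all $T_1$, and $\sum_{T_2}z_j=1-\theta$ for all $T_2$. If either constant is zero, then $z$ vanishes on that part, because its minimal transversals cover it. Normalize each nonzero restriction, apply the induction hypothesis, and mix with weights $\theta$ and $1-\theta$.

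*Fact 2. Let $\rho_j\ge0$, $j\in J$, have disjoint supports and positive integrals. If each $\sum_{j\in E}\rho_j$ is a probability density, then the convex hull of these densities is series-parallel.*

The OR case is a parallel composition. In the AND case, all total masses equal one, so $\sum_{j\in E_1}\int\rho_j$ has the same value $\theta\in(0,1)$ for every $E_1\in\mathcal E_1$. Apply the induction hypothesis to $\rho_j/\theta$ on $J_1$ and to $\rho_j/(1-\theta)$ on $J_2$. The hull is the series composition of the two resulting hulls.

By Fact 1, each $p\in\mathcal P$ agrees on $\bigcup_j\Omega_j$ with a mixture of the $v_E$. That mixture already has mass one there, so $p$ equals it everywhere. Hence $\mathcal P=\mathrm{conv}\{v_E:E\in\mathcal E\}$. Fact 2 with $\rho_j=m\mathbf 1_{\Omega_j}$ gives (a). ∎

### A.4. Proof of Theorem 3

Put $\pi_{ia}=Q(S_i=a)$. The group densities are $\mathbf 1[S_i=a]/\pi_{ia}$. The contrasts are therefore exactly the functions $\sum_i\phi_i(S_i)$ in which each term has mean zero under $Q$.

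**(i)** For $d=1$ the laws have disjoint supports, so $\mathcal P$ is built by parallel compositions. For two evenly split binary attributes, $\phi_i$ takes the values $\pm\alpha_i$, say with $\alpha_1\ge\alpha_2\ge0$. The contrast is then nonpositive on the group where $\phi_1=-\alpha_1$. So $M=0$ in both cases.

Conversely, let $d\ge2$ and $M=0$. All combinations of values occur, so every group is minimal, and groups of different attributes intersect. Step 1 of A.3 gives $\pi_{ia}=\pi_{jb}$ whenever $i\ne j$. Hence all attributes are uniform on the same number $k$ of values.

The cells of Step 2 are the combinations of values. Let $T$ consist of those that differ from $(1,\dots,1)$ in exactly one place. This is a transversal. It is minimal because each of its elements is the only one lying in some group $\{S_i=a\}$ with $a\ne1$. It meets $\{S_1=1\}$ in $(d-1)(k-1)$ cells. Step 2 forces this number to be one, so $d=k=2$.

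**(ii)** We use the following inequality (Fu et al. 2026, Theorem 1.1; Nie and Wei 2026, Theorem 1.3). If $Z_1,\dots,Z_n$ are independent and nonnegative with mean one, then
$$P\Big(\sum_jZ_j\ge n+1\Big)\le1-\Big(\frac n{n+1}\Big)^n.$$
Scale a nonzero contrast so that the smallest of all the values $\phi_i(a)$ is $-1$, attained at $(i,a)$. The $d-1$ variables $Z_j=1+\phi_j(S_j)$, $j\ne i$, satisfy the hypotheses and are independent of $S_i$. Thus
$$Q(\nu>0\mid S_i=a)=Q\Big(\sum_{j\ne i}Z_j>d\Big)\le1-(1-1/d)^{d-1}.$$

For sharpness, take independent Bernoulli attributes with mean $\theta<1/d$, and let $\nu=\sum_iS_i-d\theta$. This contrast is positive whenever some $S_i=1$, so $M\ge1-(1-\theta)^{d-1}$. Let $\theta\uparrow1/d$.

**(iii)** Give the combinations $00,11,01,10$ the probabilities $2\theta,\ \theta,\ (1-3\theta)/2,\ (1-3\theta)/2$. The contrast $S_1+S_2-1+\theta$ is positive except at $00$. Hence $M\ge(1-3\theta)/(1+\theta)$, which tends to one as $\theta\downarrow0$. ∎

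### A.5. Proof of Proposition 1

If $\lambda=0$ in Lemma 1, there is nothing to prove. Otherwise $\nu$ is a positive multiple of $p-q$, where $p$ mixes the groups with $\lambda_s>0$ and $q$ mixes those with $\lambda_s<0$. By (1),
$$\min_s\mathrm{Rate}_s(f_\delta)=\mathbb E[f_\delta q]\ge\mathbb E[f^*q]-\mathbb E\big[q\mathbf 1[p>q]\big]\ge\min_s\mathrm{Rate}_s(f^*)-\mathbb E[\min(p,q)].$$
Let $\chi(x)$ be the probability that the guess at $x$ is a group with $\lambda_s<0$. Then
$$\mathbb E[\min(p,q)]\le\mathbb E[\chi p+(1-\chi)q]\le2\varepsilon.$$
The upper bound is symmetric.

For sharpness, take three feature values with $P_1=(1-a,a,0)$ and $P_2=(0,2\varepsilon,1-2\varepsilon)$, where $a<2\varepsilon$. Guessing by a fair coin at the middle value gives errors at most $\varepsilon$. Apply Theorem 1(ii) to $w_2-w_1$. The unconstrained rates are $a$ and $1$, and both exactly fair rates are $0$. Let $a\uparrow2\varepsilon$. ∎

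### A.6. Proof of Theorem 4

For $t\ge0$, put $f^t=\mathbf 1[u>t\nu]$. Almost surely,
$$f^t-f^*=\mathbf 1[\nu<0,\ 0<\zeta\le t]-\mathbf 1[\nu>0,\ 0<\zeta\le t].\tag{6}$$
So the signed gap of $f^t$ is $\mathbb E[\nu f^t]=\Delta-\Gamma(t)$. It is continuous and nonincreasing in $t$. It starts at $\Delta$ and tends to $\mathbb E[\nu\mathbf 1[\nu<0]]$, which is negative because $\nu\neq0$ has mean zero. Hence $t_\delta$ exists.

Take any $t\in[0,t_0]$ and set $\delta=\Delta-\Gamma(t)$. Every classifier $f$ feasible at $\delta$ satisfies
$$\mathbb E[uf]\le\mathbb E[(u-t\nu)f]+t\delta\le\mathbb E[(u-t\nu)f^t]+t\delta=\mathbb E[uf^t].$$
Since $u\ne t\nu$ almost surely, equality forces $f=f^t$. For $\delta\ge\Delta$ the optimum is $f^*$. Thus $f_\delta$ is unique, and the fair optima over all tolerances are exactly the $f^t$ with $t\in[0,t_0]$.

Integrating (6) against $P_s$ gives (3). The change for group $h$ equals the change for group $l$ minus $\Gamma(t)$. So both rates weakly fall exactly when that of $l$ does, and both weakly rise exactly when that of $h$ does. This proves (i) and (ii).

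For (iii), $A_{\max}\le B_{\min}$ holds exactly when $u\le t\nu$ almost surely for some real $t$. In that case every exactly fair $f$ has $\mathbb E[uf]\le0$, so $f_0=0$ by uniqueness. Conversely, $f_0=0$ means that $u\le t_0\nu$. The second equivalence follows in the same way, using $u\ge t\nu$ and $1-f$. ∎

### A.7. Proof of Theorem 5

Let $W=\beta\cdot X+\beta_0$ and $Z=\log(dP_h/dP_l)(X)$. By the assumption on $\beta$, the pair $(W,Z)$ is a nondegenerate Gaussian vector under $P_l$, with covariance $\beta\cdot(\xi_h-\xi_l)>0$. So under $P_l$ we can write $Z=aW+N$, where $a>0$ and $N$ is a nondegenerate Gaussian independent of $W$. Let $\varphi$ be the density of $W$ under $P_l$.

With group shares $\pi_h,\pi_l$,
$$\nu=\psi(Z),\qquad\psi(z)=\frac{e^z-1}{\pi_he^z+\pi_l}.$$
The function $\psi$ is increasing, vanishes at $0$, and satisfies $|\psi|\le C$ for some constant $C$.

The score $W$ has the same variance in both groups and a larger mean in group $h$, so $\Delta>0$ at every cost. Given $Z$, the law of $\eta$ has no atoms, so Theorem 4 applies. Because $(W,Z)$ has full support, $\zeta$ is essentially unbounded above and below on each side of $Z=0$. Both separation conditions therefore fail.

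Put $b=\log\frac c{1-c}$. Then $u=(1-c)F(W)$, where
$$F(x)=\frac{e^x-e^b}{1+e^x}=\frac{1-e^{b-x}}{1+e^{-x}}$$
is increasing and less than one. For $t=(1-c)\ell$, the classifier $f^t$ accepts exactly when $F(W)>\ell\psi(Z)$. We let $b\to\infty$.

*Step 1: the multiplier is bounded.* Choose $L$, independent of $c$, with $L\psi(0.4)\ge1$ and $L|\psi(-1)|\ge e^{2/a}$. At $\ell=L$, all accepted points with $Z>0$ lie in
$$U=\{W>b,\ 0<Z<0.4\}.$$
Let $U'$ be the translate of $U$ by $(-2/a,-2)$ in the $(W,Z)$ plane. On $U'$ we have $Z<-1$ and $F(W)>-e^{2/a}\ge L\psi(Z)$, so all of $U'$ is accepted.

The translation preserves $N$. For large $b$ it increases $\varphi(W)$ throughout $U$. Hence $P_l(U')\ge P_l(U)>0$, and the signed gap satisfies
$$\int f^t\,(e^Z-1)\,dP_l\le(e^{0.4}-1)P_l(U)-(1-e^{-1})P_l(U')<0.$$
Therefore $t_0\le(1-c)L$.

*Step 2: deletions dominate.* Let $0<\ell\le L$ and $t=(1-c)\ell$. Take $b$ so large that $b-2LC$ exceeds both $0$ and the mean of $W$ under $P_l$.

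For $W>b$ we have $F(W)\le W-b$. So all points with $Z>1$ and $b<W\le b+\ell\psi(1)$ are deleted, and
$$D_l(t)\ge\ell\,\psi(1)\,\varphi(b+LC)\,P_l(N>1-ab).$$

An included point has $Z<0$, $W<b$ and $F(W)>-\ell C$. Since $F(b-2\ell C)\le\frac12(1-e^{2\ell C})\le-\ell C$, it also has $W>b-2\ell C$. Thus
$$I_l(t)\le2\ell C\,\varphi(b-2LC)\,P_l\big(N<-a(b-2LC)\big).$$

The factor $\ell$ cancels in the ratio of these bounds. The ratio of the two values of $\varphi$ is $e^{O(b)}$, and $P_l(N>1-ab)\to1$. The remaining Gaussian tail is at most $e^{-\kappa b^2}$ for some $\kappa>0$ and all large $b$. Hence $I_l(t)/D_l(t)\to0$ uniformly over $0<t\le t_0$.

For $\delta<\Delta$ we have $0<t_\delta\le t_0$. By (3), group $l$ strictly loses once $c$ is close enough to $1$, and group $h$ loses more.

For $c$ near $0$, replace $(Y,f,c)$ by $(1-Y,1-f,1-c)$. This negates $W$, exchanges the roles of the groups, and turns losses into gains. ∎

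## References

Ben-Porat O, Sandomirskiy F, Tennenholtz M (2021) Protecting the protected group: Circumventing harmful fairness. *Proc. AAAI*. arXiv:1905.10546.

Divol V, Gaucher S (2026) Demographic parity in regression and classification within the unawareness framework. *J. Machine Learning Res.* 27(80):1–42.

Feige U (2004) On sums of independent random variables with unbounded variance, and estimating the average degree in a graph. *Proc. STOC*, 594–603.

Fu W, Han Y, Wang G, Yan J, Zhang P, Zhou Z (2026) Sharp small-deviation inequalities for sums of independent nonnegative random variables. arXiv:2607.23980.

Gurvich VA (1977) On repetition-free Boolean functions. *Uspekhi Mat. Nauk* 32(1):183–184.

Hu L, Chen Y (2020) Fair classification and social welfare. *Proc. Conf. Fairness, Accountability, and Transparency*.

Karchmer M, Linial N, Newman I, Saks M, Wigderson A (1993) Combinatorial characterization of read-once formulae. *Discrete Math.* 114:275–282.

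Lipton ZC, Chouldechova A, McAuley J (2018) Does mitigating ML's impact disparity require treatment disparity? *Proc. NeurIPS*.

Liu LT, Dean S, Rolf E, Simchowitz M, Hardt M (2018) Delayed impact of fair machine learning. *Proc. ICML*.

Maheshwari G, Bellet A, Denis P, Keller M (2023) Fair without leveling down: A new intersectional fairness definition. *Proc. EMNLP*.

Menon AK, Williamson RC (2018) The cost of fairness in binary classification. *Proc. Conf. Fairness, Accountability and Transparency*.

Milchtaich I (2006) Network topology and the efficiency of equilibrium. *Games Econom. Behav.* 57(2):321–346.

Mittelstadt B, Wachter S, Russell C (2023) The unfairness of fair machine learning: Levelling down and strict egalitarianism by default. arXiv:2302.02404.

Nie Z, Wei J (2026) On Feige's conjecture. arXiv:2607.24528.

Rockafellar RT (1970) *Convex Analysis* (Princeton University Press).

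Yang Y, Chang X, Chen P (2026) Fairness may backfire: When leveling-down occurs in fair machine learning. arXiv:2603.06901.

Yang Y, Huang Y, Chang X (2025) Bayes-optimal fair classification with multiple sensitive features. arXiv:2505.00631.

Zeng X, Jiang K, Cheng G, Dobriban E (2024) Bayes-optimal fair classification with linear disparity constraints via pre-, in-, and post-processing. arXiv:2402.02817.
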